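# Optimal Tracking Rates for Time-Varying Smooth Polyak–Łojasiewicz Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-correction algorithms of high order in the sampling period $h$ are known when the tracked minimizer is isolated. We study Polyak–Łojasiewicz (PL) objectives, whose minimizers may form a moving manifold, and propose an algorithm that evaluates one exact gradient of the current objective per period. Suppose that the gradient has bounded derivatives up to order $p\ge2$ in space and time, and that $h$ is small enough. In units fixed by these bounds and the PL constant, the distance to the minimizers is then eventually at most $(Cp^2\sqrt\kappa\,h)^p$, where $\kappa$ is the condition number. Under uniform analytic bounds, it is at most $\exp(-c(\sqrt\kappa\,h)^{-1/2})$. For $\kappa\ge64$ and unrestricted dimension, both rates are optimal up to the absolute constants $c$ and $C$, even among randomized first-order algorithms that may query future objectives. If the PL condition is weakened to quartic growth, no such algorithm achieves a dimension-free distance $o(h)$.

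## 1 Introduction

Controllers, signal trackers and learning systems often have to follow the solution of a problem whose data keep changing. This solution is frequently not unique. A redundant robot arm reaches its target in a continuum of postures, and a low-rank factorization is unchanged when its factors are rotated.

We consider the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x;t_k),\qquad t_k=kh,\quad k=0,1,2,\dots$$
An algorithm commits to a prediction $x_{k|k-1}$ before time $t_k$. It may then evaluate the gradient of $f(\cdot;t_k)$ at one point of its choice. This is the budget of time-varying gradient descent (TVGD). We ask how close the predictions can stay to the set of minimizers, with bounds that do not depend on $d$.

Iwakiri et al. (2024) took prediction-correction beyond strong convexity. For PL objectives, their algorithm FOA-Min has optimality gap $O(h^2)$. However, under their bound on the mixed derivative, TVGD attains this order as well (Lemma 1). The higher-order guarantees that we know of require an isolated target trajectory.

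The difficulty is that extrapolation needs past solutions lying on a smooth curve. When the minimizers form a manifold, no such curve is given in advance. The algorithm has to create one, and the gradient does not damp errors along the manifold.

### 1.1 Contributions

We determine the optimal tracking rates for smooth PL objectives. Let $\kappa=L/\mu$. Let $r$ and $1/\omega$ be the length and time scales defined by the derivative bounds in Assumptions 1 and 2, and put
$$\eta:=\sqrt\kappa\,\omega h .$$

- **Upper bounds.** We propose Polynomial Trajectory Descent (PTD). Under smoothness of order $p\ge2$, and when $\kappa\omega h$ and $p^2\eta$ are small, its distance to the minimizers is at most $r(Cp^2\eta)^p$ at every step after a transient (Theorem 1). Uniform analyticity gives $r\exp(-c/\sqrt\eta)$ (Corollary 1). A local version covers manifolds of local minimizers when the initial point is close to them (Theorem 2).
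- **Lower bounds.** For $\kappa\ge64$ and sufficiently large dimension, no randomized first-order algorithm improves these rates except in $c$ and $C$, even with access to future objectives (Theorem 3).
- **A barrier beyond PL.** For convex quartic objectives with analytic time dependence, the dimension-free distance cannot be $o(h)$ (Theorem 4).

**Table 1.** Dependence of the optimality gap on $h$. The lower bounds are for $\kappa\ge64$ and unrestricted dimension.

| Algorithm | Minimizers | Smoothness of order $p$ | Analytic |
|---|---|---|---|
| TVGD (Lemma 1) | may be non-isolated | $O(h^2)$ | $O(h^2)$ |
| FOA-Min (Iwakiri et al., 2024) | may be non-isolated | $O(h^2)$ | $O(h^2)$ |
| SHARP (Kamijima et al., 2025) | isolated | $O(h^{2p})$ | any fixed power |
| PTD | may be non-isolated | $O(h^{2p})$ | $e^{-\Omega(h^{-1/2})}$ |
| Lower bound | already for a unique one | $\Omega(h^{2p})$ | $e^{-O(h^{-1/2})}$ |

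### 1.2 Recent Work on the Prediction-Correction Algorithm

Simonetto et al. (2016) and Bastianello et al. (2023) developed Taylor and extrapolation predictors for strongly convex problems. The closest upper bound to ours is that of SHARP (Kamijima et al., 2025). It has tracking error $O(h^p)$ if the correction converges locally linearly to a target trajectory with bounded $p$-th derivative. More recent papers study acceleration without strong convexity (Kamijima et al., 2026), varying computational budgets (Musavi et al., 2026), and stationarity regret (Hallak, 2026).

The closest lower bound is due to Madden et al. (2021). For strongly convex problems with bounded drift, they obtain the order $\sqrt\kappa\,h$ and match it by running Nesterov's method in blocks. For offline strongly convex problems, Dong et al. (2025) optimize the coefficients of a polynomial path. They compute an analytic solution path with $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ gradients.

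Several of our tools have earlier sources. Gradient descent on Taylor coefficients appears in Friston et al. (2008). Lemma 3 adapts an argument by which Rebjock and Boumal (2025) show that the minimizers of a $C^2$ PL function form a manifold. Norms with a shrinking radius come from Cauchy–Kowalevski theory (Nirenberg, 1972). Revealing a rotation-invariant matrix one query at a time is a standard lower-bound technique; see Braverman et al. (2020).

### 1.3 Notation

We write $F(x,t):=\nabla_xf(x;t)$. The set of minimizers at time $t$ is $X(t)$, the optimal value is $f^*(t)$, and $\delta(x,t):=\operatorname{dist}(x,X(t))$. Vectors carry the Euclidean norm and multilinear maps the operator norm. The space of $\mathbb R^d$-valued polynomials in $t$ of degree less than $p$ is $\mathcal P$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

## 2 Preliminary

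### 2.1 Assumptions

Fix $0<\mu\le L$ and $r,\omega>0$.

**Assumption 1.** The sets $X(t)$ are nonempty, $F$ is continuously differentiable, and for all $x\in\mathbb R^d$ and $t\ge0$:

- (i) $\frac12\|F(x,t)\|^2\ge\mu(f(x;t)-f^*(t))$.
- (ii) $\|\partial_xF(x,t)\|\le L$.
- (iii) $\|\partial_tF(x,t)\|\le\mu r\omega$.

**Assumption 2 (order $p\in\{2,3,\dots,\infty\}$).** The map $F$ is of class $C^p$, and
$$\|\partial_x^i\partial_t^jF(x,t)\|\le\mu\,(i+j)!\,r^{1-i}\omega^j\qquad(2\le i+j\le p).$$

For finite $p$, any PL objective whose gradient has bounded derivatives of orders $1,\dots,p$ satisfies these bounds, for small $r$ and large $\omega$. The case $p=\infty$ is uniform analyticity. A non-convex example with $p=\infty$ and a moving curve of minimizers is
$$f(u,w;t)=\tfrac12\big(w-\tfrac12e^{-w^2}\sin(u-t)\big)^2 .$$

The PL inequality implies quadratic growth with the same constant (Karimi et al., 2016). Hence Assumption 1 gives
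$$\tfrac\mu2\delta(x,t)^2\le f(x;t)-f^*(t)\le\tfrac L2\delta(x,t)^2,\tag{1}$$
$$\mu\,\delta(x,t)\le\|F(x,t)\|.\tag{2}$$
Expanding the PL inequality along an eigenvector of the Hessian at a minimizer gives
$$\operatorname{spec}\partial_xF(x,t)\subset\{0\}\cup[\mu,L]\qquad(x\in X(t)).\tag{3}$$

Most of the analysis needs only the following local consequence of Assumptions 1 and 2. Here $X(t)$ may be any set of stationary points that we wish to track.

**Assumption 3 (local version).** The sets $X(t)$ are nonempty and closed, $F(\cdot,t)$ vanishes on $X(t)$, and (3) holds. Assumption 1(iii), Assumption 2 and (2) hold at every $(x,t)$ such that $\|x-\bar x\|/r+\omega|t-\bar t|<1$ for some $\bar t\ge0$ and $\bar x\in X(\bar t)$.

Replacing $f$ by $r^{-2}f(rx;t/\omega)$ and $h$ by $\omega h$ preserves $\mu$ and $L$. We therefore take $r=\omega=1$ in all proofs.

### 2.2 TVGD Algorithm

The following elementary estimate will supply starting points.

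**Lemma 1.** Under Assumption 1, the iterates $z_{i+1}=z_i-F(z_i,ih')/L$ with period $h'$ satisfy
$$\delta(z_i,ih')\le\sqrt\kappa\,e^{-i/(2\kappa)}\delta(z_0,0)+4\kappa r\omega h'.$$

*Proof.* Put $u(x,t):=\sqrt{2(f(x;t)-f^*(t))/\mu}$, so that $\delta\le u\le\sqrt\kappa\,\delta$ by (1). Let $y$ be a point of $X(t')$ nearest to $x$. Integrating $F(\cdot,t')-F(\cdot,t)$ from $y$ to $x$, and using $f(y;t)\ge f^*(t)$, we get
$$u(x,t')^2\le u(x,t)^2+2|t'-t|\,\|x-y\|\le u(x,t)^2+2|t'-t|\,u(x,t').$$
Thus $u(x,t')\le u(x,t)+2|t'-t|$. A gradient step multiplies $u$ by at most $\sqrt{1-1/\kappa}\le1-1/(2\kappa)$. Iterating these two inequalities proves the claim. ∎

## 3 Proposed Method

### 3.1 Polynomial Trajectory Descent

The state of the method is a trajectory $P\in\mathcal P$. To predict, we evaluate $P$. To correct, we sample the gradient along a trajectory at $p$ times, interpolate the samples, and use the interpolant as the gradient in Nesterov's method. Set
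$$n:=\lceil14\sqrt\kappa\rceil,\qquad \beta:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Delta:=3nph,\qquad J:=\Big\lceil p\log_2\frac1{p\omega\Delta}\Big\rceil .$$

> **Algorithm 1: Sweep**
>
> Input: $P\in\mathcal P$, and $np$ sampling times in $[\tau,\tau+\Delta)$, split into $n$ consecutive groups of $p$.
>
> 1. Set $P_{-1}=P_0=P$.
> 2. For $i=0,\dots,n-1$:
>    - Set $Q_i=P_i+\beta(P_i-P_{i-1})$.
>    - At each time $t$ of group $i$, evaluate $F(Q_i(t),t)$.
>    - Let $\hat F_i\in\mathcal P$ interpolate these values, and set $P_{i+1}=Q_i-\hat F_i/L$.
> 3. Return $P^+=P_n$.

Sweeps do not damp the coefficients of $P$ along the solution manifold, so we control these coefficients only for a limited time. We therefore use overlapping runs, one of which predicts while the next warms up.

> **Algorithm 2: Polynomial Trajectory Descent (PTD)**
>
> Input: an initial point $z=x_0$. Epoch $q$ is the interval $[qJ\Delta,(q+1)J\Delta)$.
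>
> 1. At the start of epoch $q$, start run $q$ from the constant polynomial $z$, called its seed.
> 2. Run $q$ performs $2J$ successive sweeps during epochs $q$ and $q+1$. It uses the times $t_k$ with $k\equiv1\pmod3$ if $q$ is even, and those with $k\equiv2\pmod3$ if $q$ is odd.
> 3. At the times with $k\equiv0\pmod3$, update $z\leftarrow z-F(z,t_k)/L$.
> 4. During epoch $q+1$, predict $x_{k|k-1}=P(t_k)$, where $P$ is the input of the current sweep of run $q$. During epoch $0$, predict $x_0$.

PTD evaluates at most one gradient per period, always of the current objective. The prediction $x_{k|k-1}$ uses only gradients from before $t_k$. The method stores $O(p)$ vectors and never computes a Hessian or a tangent space.

### 3.2 The PL Condition for Polynomial Trajectories

Suppose that Assumption 3 holds with finite $p$. Fix a run and a point of the solution set nearest to its seed at its starting time. Translate this point and time to $(0,0)$, and write
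$$F(x,t)=Hx+\mu N(x,t),\qquad H:=\partial_xF(0,0).$$
Let $\Pi$ be the orthogonal projector onto the range of $H$, and let $H^\dagger$ be the pseudoinverse of $H$. By (3), $\|\mu H^\dagger\|\le1$. With the norm $\|(x,t)\|:=\|x\|+|t|$, we have on the open unit ball
$$N(0,0)=0,\quad\partial_xN(0,0)=0,\quad\|\partial_tN\|\le1,\quad\|D^lN\|\le l!\quad(2\le l\le p).$$

For a polynomial $S$ with vector or matrix coefficients, define
$$\|S\|_{\tau,s}:=\sum_{i\ge0}\frac{\|S^{(i)}(\tau)\|}{i!}s^i .$$
This norm is submultiplicative, does not increase under Taylor truncation at $\tau$, and bounds $\|S(t)\|$ for $|t-\tau|\le s$. For $\deg S<p$ and $s'\ge s>0$,
$$\|S\|_{t,s}\le\|S\|_{\tau,s+|t-\tau|},\qquad \|S\|_{\tau,s'}\le\Big(\frac{s'}s\Big)^p\|S\|_{\tau,s},\qquad \frac{d}{ds}\|S\|_{\tau,s}=\|S'\|_{\tau,s}\le\frac ps\|S\|_{\tau,s}.\tag{4}$$

Let $T_\tau$ take the Taylor polynomial of degree less than $p$ at $\tau$. For $P\in\mathcal P$, put
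$$\mathcal N(P):=T_\tau[N(P(\cdot),\cdot)],\qquad \mathcal E_\tau(P):=H^\dagger T_\tau[F(P(\cdot),\cdot)]=\Pi P+\mu H^\dagger\mathcal N(P).$$
The polynomial $\mathcal E_\tau(P)$ is our measure of the residual.

Fix $a:=10^{-7}$ and $b:=a^2$. In Lemmas 2–4 we assume
$$\tau\ge0,\qquad R\ge4p\Delta,\qquad\tau+R\le b.\tag{5}$$
We abbreviate $\|\cdot\|_s:=\|\cdot\|_{\tau,s}$ and $\mathcal B:=\{P\in\mathcal P:\|P\|_R\le a\}$.

**Lemma 2.** Let $P,Q\in\mathcal B$ and $0<s\le R$.

(a) We have $\|\mathcal N(P)-\mathcal N(Q)\|_s\le6a\|P-Q\|_s$ and $\|\mathcal N(0)\|_s\le2b$.

(b) Put $g(t):=F(Q(t),t)/\mu$. Let $\hat g\in\mathcal P$ be either the interpolant of $g$ at $p$ distinct points of $[\tau,\tau+\Delta]$, or $T_{\tau+\Delta}g$. Then both $\|\hat g-T_\tau g\|_s$ and $\max_{[\tau,\tau+\Delta]}\|g-T_\tau g\|$ are at most
$$\theta_s(Q):=\Delta\,(6a\|Q'\|_R+2)\Big(\frac{s+\Delta}{R-\Delta}\Big)^{p-1}.$$

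*Proof.* Put $Z(t):=(Q(t),t)$, so that $\|Z\|_R\le2a$. Take $t\ge\tau$ and $s'>0$ with $t-\tau+s'\le R$. By (4), $\|Z\|_{t,s'}\le2a$. Set $v:=\|Z-Z(t)\|_{t,s'}$. Substituting $Z$ into the Taylor expansion of $\partial_xN$ at $Z(t)$ gives
$$\|T_t[\partial_xN(Z)]\|_{t,s'}\le2\|Z(t)\|+\sum_{l\ge1}(l+1)v^l\le2\|Z(t)\|+3v\le6a.\tag{6}$$
In the same way, $\|T_t[(\partial_tN)(Z)]\|_{t,s'}\le1+3v\le2$.

(a) Integrate (6), with $t=\tau$, along the segment from $Q$ to $P$. This gives the first bound. The second follows from $\|\mathcal N(0)\|_s\le\tau+\sum_{l\ge1}s^l$.

(b) Since $\deg Q<p$, we have $g^{(p)}=(N(Z))^{(p)}$. Moreover, $(N(Z))'=\partial_xN(Z)Q'+(\partial_tN)(Z)$. Bound the Taylor coefficient of degree $p-1$ of this function at $t\in[\tau,\tau+\Delta]$, using $s'=R-\Delta$ above. We obtain
$$\sigma:=\max_{[\tau,\tau+\Delta]}\frac{\|g^{(p)}\|}{p!}\le\frac{6a\|Q'\|_R+2}{p(R-\Delta)^{p-1}}.$$
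For a unit vector $u$, the function $\varphi:=\langle u,g-\hat g\rangle$ has $p$ zeros in the interval, counted with multiplicity. By Rolle's theorem, $\varphi^{(i)}$ has $p-i$ zeros there. The interpolation remainder formula then gives $|\varphi^{(i)}(\tau)|/i!\le\sigma\binom pi\Delta^{p-i}$. Therefore
$$\|\hat g-T_\tau g\|_s\le\sigma\big((s+\Delta)^p-s^p\big)\le\sigma p\Delta(s+\Delta)^{p-1}\le\theta_s(Q).$$
Finally, Taylor's theorem gives $\|g-T_\tau g\|\le\sigma\Delta^p\le\theta_s(Q)$ on the interval. ∎

The next lemma provides a substitute for the missing target trajectory. Near $P$ there is a polynomial that is stationary to order $p$, and it differs from $P$ only in directions that gradient steps contract.

**Lemma 3.** If $\|P\|_R\le a/2$, there is $Y\in\mathcal B$ such that
$$T_\tau[F(Y(\cdot),\cdot)]=0,\qquad(I-\Pi)(P-Y)=0,\qquad\|P-Y\|_s\le2\|\mathcal E_\tau(P)\|_s\quad(0<s\le R).$$

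*Proof.* By Lemma 2(a), the map $Y\mapsto(I-\Pi)P-\mu H^\dagger\mathcal N(Y)$ is a contraction on $\mathcal B$. It maps $\mathcal B$ into itself because $a/2+6a^2+2b\le a$. Its fixed point satisfies $(I-\Pi)(P-Y)=0$ and $\mathcal E_\tau(Y)=0$. Hence
$$\mathcal E_\tau(P)=P-Y+\mu H^\dagger(\mathcal N(P)-\mathcal N(Y)),$$
which gives the norm bound.

It remains to treat the component of $F$ in the kernel of $H$. Let $t\in[\tau,\tau+R]$ and $x:=Y(t)$, and let $y$ be a point of $X(t)$ nearest to $x$. By (2), $\delta(0,t)\le t$, so $\|x-y\|\le\|x\|+t\le2a$. Thus $\|\partial_xN(\cdot,t)\|\le8a\le\frac12$ on the segment from $x$ to $y$. Using $F(y,t)=0$ and (2) again,
$$\|(I-\Pi)F(x,t)\|=\mu\|(I-\Pi)(N(x,t)-N(y,t))\|\le\tfrac\mu2\|x-y\|\le\tfrac12\|F(x,t)\|.$$
Therefore $\|F(Y(t),t)\|\le2\|\Pi F(Y(t),t)\|$. The right-hand side is $O((t-\tau)^p)$ because $\mathcal E_\tau(Y)=0$. So the Taylor polynomial of $F(Y(\cdot),\cdot)$ vanishes. ∎

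### 3.3 Convergence Error Analysis

We follow a sweep at two radii. The large radius $R$ controls the smoothness of the trajectory, and the small radius $p\Delta$ controls its accuracy. Define
$$\Lambda(P,\tau,R):=\|P\|_{\tau,R}+64\|\mathcal E_\tau(P)\|_{\tau,R},\qquad \varepsilon(P,\tau):=\|\mathcal E_\tau(P)\|_{\tau,p\Delta}.$$

**Lemma 4.** Suppose that $\Lambda(P,\tau,R)\le a/2$, and let $P^+$ be the output of Algorithm 1. Then:

(a) $\Lambda(P^+,\tau+\Delta,R-2\Delta)\le\Lambda(P,\tau,R)+2\cdot10^5\Delta$.

(b) $\varepsilon(P^+,\tau+\Delta)\le\frac12\varepsilon(P,\tau)+750(2p\Delta/R)^p$.

(c) $\delta(P(t),t)\le2\varepsilon(P,\tau)+(2p\Delta/R)^p$ for $t\in[\tau,\tau+\Delta]$.

*Proof.* Throughout, $s\in\{p\Delta,R\}$ and $e_s:=\|\mathcal E_\tau(P)\|_s$.

*Step 1: interpolation errors.* Put
$$\Theta_R:=\Delta(12a\|P'\|_R+4),\qquad\Theta_{p\Delta}:=(2p\Delta/R)^p.$$
We claim that every $Q\in\mathcal B$ satisfies
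$$\theta_s(Q)\le\Theta_s+3a\|Q-P\|_s.\tag{7}$$
For $s=R$, the last factor of $\theta_R$ is at most $e^{1/2}<2$ by (5), and $\Delta\|Q'-P'\|_R\le\frac14\|Q-P\|_R$ by (4). For $s=p\Delta$, we have $\Delta(6a\|Q'\|_R+2)\le p\Delta/R$ and $(s+\Delta)/(R-\Delta)\le2p\Delta/R$. This proves (7).

Take $Y$ from Lemma 3. By (2) and Lemma 2(b),
$$\delta(P(t),t)\le\|P(t)-Y(t)\|+\|F(Y(t),t)\|/\mu\le2e_{p\Delta}+\theta_{p\Delta}(Y).$$
The estimates for $s=p\Delta$ just given show $\theta_{p\Delta}(Y)\le\Theta_{p\Delta}$, which proves (c).

*Step 2: contraction during the sweep.* Put $D_i:=P_i-Y$ and $M_s:=8e_s+240\Theta_s$. The hypothesis, (4) and (5) give $e_R\le a/128$ and $\Theta_R\le3a^2$. Hence $4M_R\le a/2$.

We show by induction that $\|D_i\|_s\le M_s$ for both radii. This holds for $D_{-1}=D_0$, since $\|D_0\|_s\le2e_s$. Suppose that it holds up to index $i<n$. For $0\le l\le i$ we then have $\|Q_l-Y\|_s\le3M_s$ and $\|Q_l-P\|_s\le4M_s$, so $Q_l\in\mathcal B$. Since $HY+\mu\mathcal N(Y)=0$, Lemma 2 and (7) give
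$$D_{l+1}=(I-H/L)\big(D_l+\beta(D_l-D_{l-1})\big)+W_l/\kappa,\tag{8}$$
where
$$\|W_l\|_s\le6a\|Q_l-Y\|_s+\theta_s(Q_l)\le30aM_s+\Theta_s.$$
In particular, $120\|W_l\|_s\le0.003e_s+121\Theta_s$. The coefficients of $D_0$ lie in the range of $H$, so Lemma 6 in Appendix A gives $\|D_{i+1}\|_s\le4.003e_s+121\Theta_s\le M_s$. This closes the induction.

It follows that $\|P^+-P\|_s\le2M_s$ and $P^+\in\mathcal B$. The second bound of Lemma 6 also gives
$$\|P^+-Y\|_s\le e_s/100+121\Theta_s.$$

*Step 3: moving the center.* The map $\mathcal E_\tau$ is $2$-Lipschitz on $\mathcal B$ and vanishes at $Y$. Together with Lemma 2(b) and (7), this yields
$$\|\mathcal E_{\tau+\Delta}(P^+)\|_{\tau,s}\le2\|P^+-Y\|_s+\theta_s(P^+)\le e_s/25+244\Theta_s.$$
By (4), moving the center of the norm costs a factor of at most $(1+\Delta/s)^p<3$. Thus
$$\|\mathcal E_{\tau+\Delta}(P^+)\|_{\tau+\Delta,s}\le e_s/2+750\Theta_s.\tag{9}$$
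For $s=p\Delta$, this is (b).

*Step 4: shrinking the radius.* By (4) and (5),
$$\|P\|_R-\|P\|_{R-\Delta}\ge\Delta(1-\Delta/R)^p\|P'\|_R\ge\tfrac34\Delta\|P'\|_R.$$
Also, $\|P^+\|_{\tau+\Delta,R-2\Delta}\le\|P\|_{R-\Delta}+2M_R$. Adding $64$ times (9) with $s=R$, we obtain
$$\Lambda(P^+,\tau+\Delta,R-2\Delta)\le\Lambda(P,\tau,R)-\tfrac34\Delta\|P'\|_R+5\cdot10^4\,\Delta(12a\|P'\|_R+4).$$
Since $6\cdot10^5a<\frac34$, the terms in $\|P'\|_R$ have a nonpositive sum. This proves (a). ∎

Step 4 makes the constants independent of $p$: the loss of radius absorbs the growth of the undamped coefficients.

**Proposition 1.** Suppose that Assumption 3 holds with finite $p$ and that $p^2\eta\le c$. If the seed of a run is within distance $br$ of the solution set at its starting time, then all predictions of that run satisfy
$$\delta(x_{k|k-1},t_k)\le r\,(Cp^2\eta)^p.\tag{10}$$

*Proof.* We have $p\Delta\le45p^2\eta$ and $J\Delta\le\Delta+p\Delta\log_2(1/(p\Delta))$. For small $c$, both $p\Delta$ and $J\Delta$ are therefore at most $b/8$. Put $\tau_j:=j\Delta$ and $R_j:=b-2j\Delta$ for $0\le j\le2J$. Then $R_j\ge b/2$, and (5) holds.

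Let $P^{(j)}$ be the polynomial after $j$ sweeps. Lemma 2(a) gives $\|\mathcal E_0(P^{(0)})\|_{0,b}\le4b$, so $\Lambda(P^{(0)},0,b)\le257b$. By Lemma 4(a) and induction,
$$\Lambda(P^{(j)},\tau_j,R_j)\le257b+2\cdot10^5j\Delta\le6\cdot10^4b\le a/2.$$
Thus Lemma 4 applies to every sweep. Part (b) gives
$$\varepsilon(P^{(j)},\tau_j)\le2^{-j}+1500(4p\Delta/b)^p.$$
The run predicts only when $j\ge J$, and then $2^{-j}\le(p\Delta)^p$. Part (c) now gives (10). ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold with finite $p$, that $\kappa\omega h\le c$, and that $p^2\eta\le c$. From any initial point, PTD satisfies
$$\delta(x_{k|k-1},t_k)\le r(Cp^2\eta)^p,\qquad f(x_{k|k-1};t_k)-f^*(t_k)\le\tfrac12Lr^2(Cp^2\eta)^{2p}$$
for every
$$k\ge C\Big(\kappa\log\big(2+\kappa\,\delta(x_0,0)/r\big)+p^2\sqrt\kappa\log(1/\eta)\Big).$$

*Proof.* Apply Lemma 1 with $h'=3h$, and take $c\le b/24$. After $C\kappa\log(2+\kappa\delta(x_0,0))$ periods, every new seed is within distance $b$ of the solution set. At most two epochs later, all predictions come from runs with such seeds. Two epochs contain $6npJ\le Cp^2\sqrt\kappa\log(1/\eta)$ periods. The claims follow from Proposition 1 and (1). ∎

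**Corollary 1.** Suppose that Assumptions 1 and 2 hold with order $\infty$ and that $\kappa\omega h\le c$. For a suitable absolute constant $c_1$, PTD with $p=\lfloor\sqrt{c_1/\eta}\rfloor$ satisfies
$$\delta(x_{k|k-1},t_k)\le r\exp(-c/\sqrt\eta)$$
after the transient of Theorem 1.

*Proof.* Take $c_1=\min\{c,1/(eC)\}$, with the constants of Theorem 1. Since $\eta\le\kappa\omega h$ is small, we have $p\ge2$. The bound of that theorem is then at most $re^{-p}$. ∎

The global PL condition was used only to produce seeds, so the result has a local form.

**Theorem 2.** Suppose that Assumption 3 holds with finite $p$, that $p^2\eta\le c$, and that $\delta(x_0,0)\le br$. Modify PTD by omitting step 3 and seeding each run $q\ge1$ with the first prediction of run $q-1$. Then (10) holds from epoch $1$ onward.

*Proof.* For small $c$, the right-hand side of (10) is at most $br$. Proposition 1 therefore applies to every run, by induction. ∎

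## 4 Lower Bounds

In this section, an *algorithm* may be randomized and may use unlimited memory and computation. In each period it obtains the value and gradient of $f(\cdot;t)$ at one point, for one time $t\ge0$ of its choice. This time may lie in the past or in the future. We measure the error by
$$E_K:=\Big(\frac1K\sum_{k=K}^{2K-1}\delta(x_{k|k-1},t_k)^2\Big)^{1/2}.$$

### 4.1 Solving Many Linear Systems

We first show that queries cannot be shared among linear systems with independent right-hand sides.

Fix $\rho\in(0,1)$ and positive integers $m,K$. Let $U$ be a Haar-distributed $D\times D$ orthogonal matrix, and let $B$ consist of the first $m$ columns of the identity. Put
$$\gamma:=\sqrt{1-\rho^2},\qquad G:=\gamma(I-\rho U)^{-1}B.$$
Below, $o(1)$ denotes a quantity whose norm tends to zero in probability as $D\to\infty$, uniformly over the procedures considered.

**Lemma 5.** We have $G^\top G=I+o(1)$. Moreover, let $y_1,\dots,y_K\in\mathbb R^m$ be fixed vectors with $\frac1K\sum_ky_ky_k^\top=\frac{\alpha^2}mI$. Suppose that a randomized procedure adaptively computes at most $2K$ products with $U$ and at most $2K$ products with $U^\top$, and then outputs $w_1,\dots,w_K$. Then
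$$\frac1K\sum_k\|w_k-Gy_k\|^2\ge\alpha^2\rho^{2+4K/m}-o(1).$$

*Proof.* Condition on the internal randomness of the procedure. At any stage, the answers determine $U$ on a subspace $\mathcal D$. Conditionally on them, $U$ is a uniformly distributed isometry from $\mathcal D^\perp$ onto $(U\mathcal D)^\perp$.

After the known part is subtracted, a nonredundant query asks for $Uu$ with a unit vector $u\perp\mathcal D$, or for $U^\top u$ with a unit vector $u\perp U\mathcal D$. The answer $\xi$ is uniform on the unit sphere of a subspace of bounded codimension. Its projection onto any previously determined subspace of bounded dimension is therefore $o(1)$.

Let $U_0$ equal $U$ on $\mathcal D$ and zero on $\mathcal D^\perp$. Put
$$S:=(I-\rho U_0)^{-1}B,\qquad V:=\Pi_{\mathcal D^\perp}S,$$
where $\Pi_{\mathcal D^\perp}$ is the orthogonal projector. Both matrices are determined by the answers and have norm at most $1/(1-\rho)$. We follow $\det(V^\top V)$, which is initially $1$.

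A product with $U^\top$ adds $u\xi^\top$ to $U_0$ and adds $\xi$ to $\mathcal D$. Since $\xi^\top S=o(1)$, it changes $S$ and $V$ by $o(1)$.

A product with $U$ gives $U_0^+=U_0+\xi u^\top$. Since $U_0^+\xi=o(1)$, we have $(I-\rho U_0^+)(S+\rho\xi u^\top S)=B+o(1)$. Using $u^\top S=u^\top V$, we obtain
$$V^+=(I-uu^\top)V+\rho\,\xi u^\top V+o(1),$$
$$(V^+)^\top V^+=V^\top\big(I-(1-\rho^2)uu^\top\big)V+o(1).$$
By the matrix determinant lemma, the new determinant is at least $\rho^2\det(V^\top V)-o(1)$. At the end, $\det(V^\top V)\ge\rho^{4K}-o(1)$. The arithmetic–geometric mean inequality gives
$$\frac1K\sum_k\|Vy_k\|^2=\frac{\alpha^2}m\operatorname{tr}(V^\top V)\ge\alpha^2\rho^{4K/m}-o(1).\tag{11}$$

Next, the identity $(I-\rho U)S=B-\rho UV$ yields
$$Gy_k=\gamma Sy_k+\gamma\sum_{j\ge1}\rho^jU^jv,\qquad v:=Vy_k\perp\mathcal D.$$
Reveal $Uv,U^2v,\dots$ in turn. By induction, each of any fixed number of these vectors is orthogonal, up to $o(1)$, to $\mathcal D$, to $v$, to its predecessors, and to the line spanned by $w_k-\gamma Sy_k$. Indeed, the vector being multiplied is orthogonal up to $o(1)$ to the subspace on which $U$ is already known. The tail of the series is small uniformly in $D$. Projecting away from that line, we get
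$$\|w_k-Gy_k\|^2\ge\gamma^2\sum_{j\ge1}\rho^{2j}\|v\|^2-o(1)=\rho^2\|Vy_k\|^2-o(1).$$
Together with (11), this proves the error bound.

With no queries, the same argument gives $\|Gy\|^2=\gamma^2\sum_{j\ge0}\rho^{2j}\|y\|^2+o(1)=\|y\|^2+o(1)$ for each fixed $y$. Polarization gives $G^\top G=I+o(1)$. ∎

### 4.2 Optimality for PL Functions

**Theorem 3.** Fix $\mu,L,r,\omega,h$ with $\kappa\ge64$, and an order $p\in\{2,3,\dots,\infty\}$. Assume $p^2\eta\le1$ if $p$ is finite, and $\eta\le1$ if $p=\infty$. For every sufficiently large $K$ there is a dimension $d$ with the following property. For every algorithm, some strongly convex quadratic objective satisfying Assumptions 1 and 2, with $\delta(0,0)\le r$, forces
$$E_K\ge\begin{cases}r\,(cp^2\eta)^p,&p<\infty,\\ r\exp(-C/\sqrt\eta),&p=\infty,\end{cases}$$
with probability at least $1/2$.

*Proof.* By scaling $f$, take $L=4$. Put $\rho:=1-4/\sqrt\kappa\ge\frac12$, so that $(1-\rho)^2=4\mu$.

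Let $\alpha>0$ and $0<\Omega\le1/h$ be chosen later. Put $\ell:=\lfloor\Omega Kh/(2\pi)\rfloor$ and $m:=2\ell$. Then $m<K$, and $\ell\ge\Omega Kh/7$ for large $K$. Define
$$\psi(t):=\frac\alpha{\sqrt\ell}\Big(\cos\frac{2\pi it}{Kh},\ \sin\frac{2\pi it}{Kh}\Big)_{i=1}^{\ell}\in\mathbb R^m.$$
We have $\|\psi\|=\alpha$ and $\|\psi^{(j)}\|\le\alpha\Omega^j$. The average of $\psi\psi^\top$ over $K$ consecutive sampling times is $\alpha^2I/m$.

For $x=(w,y)\in\mathbb R^D\times\mathbb R^m$, let
$$f(x;t):=\tfrac12\|(I-\rho U)w-\gamma By\|^2+2\mu\|y-\psi(t)\|^2.\tag{12}$$
The minimizer is $(G\psi(t),\psi(t))$. The Hessian has norm at most $(1+\rho)^2+\gamma^2+(1-\rho)^2\le4$. Its quadratic form is at least
$$4\mu\big(\|w-Gy\|^2+\|y\|^2\big)\ge\mu\|x\|^2$$
whenever $\|G\|^2\le3/2$, an event whose probability tends to one. On this event,$$4\alpha\Omega^j\le j!\qquad(0\le j\le p)\tag{13}$$
implies Assumptions 1 and 2 and $\delta(0,0)\le1$. Here we use that $\partial_t^jF=-4\mu(0,\psi^{(j)})$ for $j\ge1$, and that all other derivatives of $F$ of order at least two vanish.

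Reveal the whole function $\psi$ to the algorithm. A query at any time can then be answered with one product with $U$ and one with $U^\top$. At most $2K$ queries precede the predictions in $E_K$. Apply Lemma 5 with $2K/m\le7/(\Omega h)$ and $\log(1/\rho)\le8/\sqrt\kappa$. With probability tending to one,
$$E_K\ge\frac\alpha3\exp\Big(-\frac{56}{\Omega\eta}\Big).\tag{14}$$
For large $D$, averaging over $U$ gives a fixed matrix with $\|G\|^2\le3/2$ for which (14) has probability at least $1/2$.

If $p$ is finite, choose $\Omega=1/(p\eta)$ and $\alpha=\frac14p!\,\Omega^{-p}$. Since $\Omega\ge p$, the numbers $j!\,\Omega^{-j}$ are nonincreasing for $j\le p$, so (13) holds. By $p!\ge(p/e)^p$, the right-hand side of (14) is at least $\frac1{12}(e^{-57}p^2\eta)^p$.

If $p=\infty$, choose $\Omega=\eta^{-1/2}$ and $\alpha=\frac14e^{-\Omega}$. Then (13) follows from $\Omega^j\le j!\,e^\Omega$, and the right-hand side of (14) is $\frac1{12}e^{-57/\sqrt\eta}$. Both choices satisfy $\Omega h\le1$. ∎

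The transient in Theorem 1 does not depend on $d$, so Theorem 3 matches Theorem 1 and Corollary 1 in their common range. In that range, neither uniqueness of the minimizer nor knowledge of the future improves the rate beyond its absolute constant.

### 4.3 A Barrier under Quartic Growth

Consider objectives of the form
$$f(x;t)=\|x\|^4+\tfrac12x^\top Ax-v(t)^\top x,\qquad 0\preceq A\preceq4I,\qquad\|v^{(j)}(t)\|\le1\quad(j\ge0).\tag{15}$$
They are convex and analytic. By the uniform convexity of $\|x\|^4$, they satisfy $f-f^*\ge\delta^4/4$.

**Theorem 4.** Let $h\le1/8$. For every sufficiently large $K$ there is a dimension in which, for every algorithm, some objective of the form (15) forces $E_K\ge ch$ with probability at least $1/2$.

*Proof.* Take (12) with $\kappa=h^{-2}$, $\Omega=1$ and $\alpha=h/2$. Then $\mu=4h^2$ and $\eta=1$. Add the known function $(\|x\|^2-2\alpha^2)^2$, which reveals nothing about $U$. Up to an additive constant, the sum has the form (15), with $A\succeq2h^2I$ whenever $\|G\|^2\le3/2$.

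By Lemma 5, the minimizer of (12) has squared norm $2\alpha^2+o(1)$, uniformly in $t$. The gradient of the sum is therefore $o(1)$ at this point. By strong convexity, the minimizer moves by $o(1)$. Hence (14) holds for the sum up to $o(1)$, and averaging over $U$ finishes the proof. ∎

## 5 Summary & Future Directions

For smooth PL objectives and small enough $h$, one gradient per period gives tracking error $r(Cp^2\eta)^p$ at order $p$, and $r\exp(-c/\sqrt\eta)$ under uniform analyticity. The minimizers need not be isolated. For $\kappa\ge64$, these are the optimal dimension-free rates up to $c$ and $C$.

The results have several limitations. Gradients and arithmetic are exact, and high-order interpolation can amplify noise. PTD needs $\mu$, $L$ and $\omega$, and it evaluates gradients at points other than its predictions. The absolute constants are far from practical, and we report no numerical experiments. The dimension in the lower bounds grows with the time horizon. We leave open the optimal rates with noisy gradients, with constraints, or in a fixed dimension, as well as the exact rate under quartic growth.

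## Appendix A Technical Lemma

**Lemma 6.** Let $H$ be symmetric with spectrum in $\{0\}\cup[\mu,L]$, and let $1\le i\le n$. Suppose that polynomials $D_l,W_l$ satisfy (8) for $0\le l<i$, and that $D_{-1}=D_0$ has coefficients in the range of $H$. Then, in any norm $\|\cdot\|_{\tau,s}$,
$$\|D_i\|\le2\|D_0\|+120\max_{l<i}\|W_l\|.$$
For $i=n$, the factor $2$ can be replaced by $1/500$.

*Proof.* On an eigenspace with eigenvalue $\lambda\in[\mu,L]$, the homogeneous recursion is Nesterov's constant-momentum method for $\phi(x)=\lambda x^2/2$. Its standard guarantee (Nesterov, 2004, Section 2.2) is
$$\phi(x_i)\le(1-\kappa^{-1/2})^i\big(\phi(x_0)+\mu x_0^2/2\big).$$
Hence $|x_i|\le\sqrt2\,e^{-i/(2\sqrt\kappa)}|x_0|$. For $i=n$, the factor is at most $\sqrt2\,e^{-7}<1/500$.

For any $\lambda\in[0,L]$, put $u:=1-\lambda/L$. The characteristic polynomial of the recursion is $\zeta^2-u(1+\beta)\zeta+u\beta$. Nonreal roots have modulus $\sqrt{u\beta}<1$. Real roots lie in $[0,1]$, because they are nonnegative, their product is less than $1$, and the polynomial equals $1-u\ge0$ at $\zeta=1$.

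With roots $\zeta_1,\zeta_2$, the response to a unit impulse after $j$ further steps is $\sum_{l=0}^j\zeta_1^l\zeta_2^{j-l}$, which has modulus at most $j+1$. The forcing therefore contributes at most
$$\frac{n(n+1)}{2\kappa}\max_{l<i}\|W_l\|\le120\max_{l<i}\|W_l\|.$$
All operators involved are polynomials in $H$ acting on each Taylor coefficient separately. Their operator-norm bounds thus carry over to $\|\cdot\|_{\tau,s}$. ∎
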